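# Sharp local bounds for the Kaplan–Meier measure under arbitrary censoring, with application to variable kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the Kaplan–Meier measure simultaneously on all intervals on which the censoring survival function stays away from zero. The bound holds for every sample size and all lifetime and censoring distributions. Its constants are absolute and its leading constant is optimal. For continuous lifetime distributions, we add a matching lower bound for the oscillation modulus in the Gaussian range, and a necessary and sufficient condition for local consistency on the whole line. The results yield a finite-sample bound for the variable kernel density estimator and, under regularity conditions on a compact interval, its exact almost sure rate.

*Key words and phrases.* Random censorship, oscillation modulus, multiscale inequality, sample-point-dependent bandwidths.

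## 1. Introduction

Let i.i.d. lifetimes $T_i\ge0$ be censored by i.i.d. variables $C_i$, independent of them, so that the data are $X_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. Write $F$ for the law of $T$, $S(t)=P(T>t)$ and $G(t)=P(C\ge t)$. Let $F_n$ be the measure defined by the estimator of Kaplan and Meier (1958). Density estimation depends on the modulus
$$\omega_n(p,B)=\sup\{|F_n(I)-F(I)|:\ I\subset[0,B]\text{ an interval},\ F(I)\le p\}.$$

Extending the rate of Stute (1982) to censored data, Schäfer (1986) showed that $\omega_n(p_n,B)=O(\sqrt{p_n\log n/n})$ a.s. if $p_n\to0$ and $np_n/\log n\to\infty$. He took $F$ and $G$ continuous and $B$ fixed with $S(B)G(B)>0$. His exponential inequality concerns an approximation to $F_n$ that uses the true $G$, and its constants depend on $F$ and $G$.

Exact local limit laws were later obtained by Diehl and Stute (1988) and Deheuvels and Einmahl (2000), on fixed compact intervals carrying a positive density. Csörgő (1996) and Giné and Guillou (1999, 2001) gave asymptotic results on growing intervals. For finite samples, the inequality of Bitouzé, Laurent and Massart (1999) covers the whole line but gains nothing on short intervals. The Bernstein inequalities of Goldberg (2019) and Cui and Papanicolaou (2026) treat one functional at a time and involve a lower bound for $SG$.

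In Section 3, we prove an inequality for $F_n$ itself, over all locations, lengths and levels of censoring at once, with no assumption on $F$ or $G$. An interval $I$ behaves as in an uncensored sample of size $n\inf_I G$, however small $S$ is on it. For continuous $F$, we then estimate $\omega_n$ from both sides when it is small compared with $p$. Under Schäfer's conditions on $p_n$, it follows that the order $\sqrt{p_n\log(1/p_n)/n}$ extends to the whole line if and only if $G$ is bounded away from zero $F$-almost everywhere. We also characterize when $\omega_n(p_n,B)/p_n\to0$. These limits are in probability.

Section 4 treats the estimator of Breiman, Meisel and Purcell (1977) in the censored form studied by Schäfer. We replace his rate by a finite-sample bound that is uniform in the smoothing parameter. Under regularity conditions we also find the exact constant, to which the randomness of the bandwidths contributes.

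The proofs use the martingale representation in Gill (1983) and the ratio bounds of Wellner (1978). Second-order expansions like the one below appear in Major and Rejtő (1988), Csörgő (1996) and Giné and Guillou (1999). Calibrating each scale by an additive term $\sqrt{2\log(1/\text{mass})}$ is an idea of Dümbgen and Spokoiny (2001); see Dümbgen and Walther (2008) for uncensored samples.

## 2. Notation and assumptions

Unless otherwise stated, $F$ and $G$ are arbitrary. Ties and the value $C=\infty$ are allowed, and $G(\infty)=P(C=\infty)$. Put $Y(t)=\#\{i:X_i\ge t\}$, $N(t)=\#\{i:X_i\le t,\ \delta_i=1\}$ and
$$S_n(t)=\prod_{u\le t}\Big(1-\frac{\Delta N(u)}{Y(u)}\Big),\qquad dF_n(t)=S_n(t-)\frac{dN(t)}{Y(t)}.$$
For an interval $I\subset[0,\infty)$, let
$$G_I=\inf_I G,\qquad v(I)=\int_I\frac{dF}{G}.$$
The letter $c$ denotes absolute constants, which may change from line to line. A subscript shows what a constant may depend on. The $L^r(P)$ norm is $\|\cdot\|_r$.

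We use four known results.

**(A)** If a martingale starts at 0, has jumps bounded by $b$ and has predictable variation at most $w$, its maximal absolute value has $L^r$ norm at most $c(\sqrt{rw}+rb)$ for $r\ge1$. This is Bernstein's inequality in integrated form (Shorack and Wellner (1986), Appendix B).

**(B)** Let $\Xi$ be the supremum of the absolute sample means over a countable class of centred functions, bounded by $b$ and with variances at most $w$. Then $\Xi\le2E\Xi+\sqrt{2wx/n}+2bx/n$ with probability at least $1-e^{-x}$ (Bousquet (2002)).

**(C)** Let $\Sigma$ be a sum of independent centred variables bounded by $b$, with $\operatorname{var}\Sigma=s^2$. For $\gamma>0$, we have $P(\Sigma>zs)\ge e^{-(1+\gamma)z^2/2}$ whenever $z\ge c_\gamma$ and $zb/s\le1/c_\gamma$. This is Kolmogorov's converse inequality (Stout (1974), Theorem 5.2.2).

**(D)** Consider independent random vectors with nonnegative coordinates, each having at most one nonzero coordinate. Their sum $(\Sigma_j)$ is negatively associated, so $P(\Sigma_j\le z_j\text{ for all }j)\le\prod_jP(\Sigma_j\le z_j)$, and likewise with $>$ in place of $\le$ (Joag-Dev and Proschan (1983)).

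In the proofs of Section 3 we may take $T$ to be standard exponential. Indeed, write $T=Q(T')$ with $T'$ standard exponential and $Q(u)=\inf\{t\ge0:S(t)\le e^{-u}\}$, and put $C'=-\log S(C)$. Then $T_i\le C_j$ if and only if $T_i'\le C_j'$. Tied uncensored observations may be put in any order without changing $F_n$. Hence $Q$ maps the Kaplan–Meier measure of the new sample onto $F_n$, and the new censoring survival function is $G\circ Q$. Passing from $I$ to the interval $Q^{-1}(I)$ preserves $F_n(I)$, $F(I)$ and $v(I)$, and it does not decrease $G_I$.

## 3. Local convergence of $F_n$

In the exponential model, put $y=nSG=EY$. The process $M(t)=N(t)-\int_0^tY\,du$ is a martingale with predictable variation $\int_0^tY\,du$. Where $G>0$, define
$$\xi=\frac Yy-1,\qquad U(t)=S(t)\int_0^t\frac{dM}{y},\qquad D=S-S_n-U.$$
Writing $U(I)$ and $D(I)$ for increments, we have $F_n(I)-F(I)=U(I)+D(I)$. Since $G$ is nonincreasing,
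$$\int_0^t\frac{du}{y(u)}\le\frac1{y(t)}.\tag{1}$$

**Theorem 3.1.** *Let $F$, $G$ and $n$ be arbitrary, and let $x\ge1$.*

(i) *With probability at least $1-e^{-x}$, every interval $I$ with $F(I)>0$ and $G_I>0$ satisfies*
$$|F_n(I)-F(I)|\le(\sqrt{2L}+c)\sqrt{\frac{v(I)}n}+\frac{cL}{nG_I},\qquad L=x+\log\frac1{G_Iv(I)}.\tag{2}$$

(ii) *For $p,g\in(0,1]$, with probability at least $1-e^{-x}$,*
$$\sup_{F(I)\le p,\ G_I\ge g}|F_n(I)-F(I)|\le(\sqrt{2L}+c)\sqrt{\frac p{ng}}+\frac{cL}{ng},\qquad L=x+\log\frac1p.\tag{3}$$

**Proof.** (a) *The remainder.* Let $q\ge2$ and $y(t)\ge8q$. Put $\Omega_t=\{\xi\ge-\frac12\text{ on }[0,t]\}$. We claim that
$$P(\Omega_t^c)\le e^{-y(t)/8},\qquad\Big\|1_{\Omega_t}\frac{S_n(t)}{S(t)}\Big\|_q\le2,\qquad\Big\|1_{\Omega_t}\sup_{[0,t]}\frac{|D|}S\Big\|_q\le\frac{cq}{y(t)}.\tag{4}$$
In this step, a bar denotes the maximal absolute value on $[0,t]$.

For $u<u'$, given its past up to $u$, $Y(u')$ is binomial with parameters $Y(u)$ and $y(u')/y(u)$. Thus $\xi$ is a martingale. Doob's inequality and the binomial Chernoff bound give the first claim. Doob's inequality and (A) give $\|\bar\xi\|_{2q}\le c\sqrt{q/y(t)}$.

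Let $dV=1\{\xi\ge-\frac12\}\,dM/Y$ with $V(0)=0$. On $[0,t]$, the jumps of $V$ are at most $2/y(t)$, and by (1) so is its predictable variation. Let $\zeta$ be adapted and left-continuous, with running maximal absolute value $\zeta^\circ$. The martingale $V'=\int(\zeta/\zeta^\circ)\,dV$, with $0/0=0$, obeys the same two bounds. Since $\zeta^\circ$ is nondecreasing, pathwise integration by parts gives $|\int\zeta\,dV|=|\int\zeta^\circ dV'|\le2\bar\zeta\,\overline{V'}$. By Cauchy–Schwarz and (A),
$$\Big\|\,\overline{\textstyle\int\zeta\,dV}\,\Big\|_r\le c\sqrt{q/y(t)}\,\|\bar\zeta\|_{2r},\qquad1\le r\le2q.\tag{5}$$

Let $Z$ solve $Z=1-\int Z_-\,dV$. It is a bounded martingale on $[0,t]$, and $0\le Z\le e^{-V}$. The jumps of $V$ are positive, so $\exp(-rV-r^2\langle V\rangle/2)$ is a supermartingale for $r>0$. Consequently $EZ(t)^r\le e^{r^2/y(t)}$. With $r=4q$ we get $\|Z(t)\|_{4q}\le2$, and hence $\|\bar Z\|_{4q}\le c$. Now (5) gives $\|\overline{Z-1}\|_{2q}\le c\sqrt{q/y(t)}$.

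On $\Omega_t$ we have $S_n/S=Z$ and $dM/y=(1+\xi)\,dV$ throughout $[0,t]$. This proves the second claim, and shows that
$$D/S=\int(Z_--1-\xi)\,dV.$$
Applying (5) once more proves the third.

(b) *The linear term.* Let $W=[s,\tau]$ with $G(\tau)\ge g>0$, and let $I=(a,b]\subset W$. Then $U(I)$ is a mean of $n$ i.i.d. centred variables. By (1) they are bounded by $2/g$, and their variance is at most
$$\frac{F(I)^2}{S(a)G(a)}+\int_a^b\frac{e^{u-2b}}{G(u)}\,du\le v(I).$$
The last inequality holds because $G(u)\le G(a)$ on $I$ and $\int_a^b(e^{-u}-e^{u-2b})\,du=F(I)^2/S(a)$.

For $t\in W$,
$$U(t)-U(s)=-(1-e^{s-t})U(s)+\int_s^te^{u-t}\frac{dM(u)}{nG(u)}.$$
We have $EU(s)^2\le S(s)/(nG(s))$ and $(1-e^{s-\tau})^2S(s)/G(s)\le v(W)$. The integral is at most twice the maximal absolute value of $\int_s^{\,\cdot}dM/(nG)$, a martingale with final variance $v(W)/n$. Therefore $E\sup_{I\subset W}|U(I)|\le c\sqrt{v(W)/n}$.

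By (B), for $w>0$ and with probability at least $1-e^{-x-1}$,
$$\sup_{I\subset W,\ v(I)\le w}|U(I)|\le\sqrt{\frac{2wx}n}+c\sqrt{\frac{v(W)}n}+\frac{cx}{ng}.\tag{6}$$
Here we may assume $w\le v(W)$. To obtain a countable class, use endpoints in $\mathbb Q\cup\{s,\tau\}$ with $v(I)<w'$, and let $w'\downarrow w$.

(c) *One window.* Let $W$ be any interval, possibly unbounded, with $G_W\ge g>0$. We show that, with probability at least $1-e^{-x}$,
$$\sup_{I\subset W,\ v(I)\le w}|F_n(I)-F(I)|\le\sqrt{\frac{2wx}n}+c\sqrt{\frac{v(W)}n}+\frac{cx}{ng}.\tag{7}$$

Put $m=ng$ and $q=x+2$. If $m<8q$, the assertion is trivial. Otherwise let $s=\inf W$ and $\tau=\min(\sup W,\log(m/8q))$. Since $G$ is left-continuous, $G(\tau)\ge g$ and $y(\tau)\ge8q$.

If $\tau<\sup W$, the part of $I$ beyond $\tau$ contributes at most $\max(S_n(\tau),S(\tau))$, where $S(\tau)=8q/m$. By (4), this contribution has $L^q$ norm at most $cq/m$ on $\Omega_\tau$.

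If $s\le\tau$, consider the points $t_j=\tau-j\ge s$, $j=0,1,\dots$. By (4), the supremum of $1_{\Omega_\tau}|D|$ over $[\max(s,t_j-1),t_j]$ has $L^q$ norm at most $cq/(nG(t_j))$. Put $\beta=\sum_jg/G(t_j)$. Adding $q$th powers gives
$$\Big\|1_{\Omega_\tau}\sup_{[s,\tau]}|D|\Big\|_q\le\frac{cq}m\beta^{1/q}\le\frac{c(q+\beta)}m.$$
Monotonicity of $G$ and Cauchy–Schwarz give
$$\beta\le1+\int_s^\tau\frac gG\,du\le1+\Big(\int_W\frac{g^2}{G^2}\,dF\Big)^{1/2}e^{\tau/2}\le1+\sqrt{mg\,v(W)}.$$
Hence $\beta/m\le1/m+\sqrt{v(W)/n}$.

Apply Markov's inequality to the sum of these two contributions, at $e$ times its $L^q$ norm, and use (6) on $[s,\tau]$. This proves (7) outside an event of probability at most $2e^{-q}+e^{-x-1}\le e^{-x}$.

(d) *All windows.* Cut the interval $\{G\ge g\}$ into consecutive pieces of $v$-measure $w$, the last possibly smaller. Call the union of two adjacent closed pieces a window, or take the single piece if there is only one. There are at most $1+v\{G\ge g\}/w$ windows, and each subinterval with $v(I)\le w$ lies in one of them.

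For (ii), take $w=p/g$. There are at most $2/p$ windows, and (7) with $L+1$ in place of $x$ gives (3).

For (i), put $g_j=e^{-j}$ and $P_j=g_j\,v\{G\ge g_j\}$ for $j\ge0$. Then
$$\sum_jP_j=\int_{\{G>0\}}\ \sum_{j:\,g_j\le G}\frac{g_j}G\,dF\le2.\tag{8}$$
Thus the union over levels of censoring will cost only a constant factor.

Let $\lambda$ range over the numbers $l+i/l$ with integers $0\le i<l$, and put $p_\lambda=e^{x-\lambda}$. For each pair $(j,\lambda)$ with $p_\lambda\le eP_j$, form the windows for $g=g_j$ and $w=p_\lambda/g_j$. There are at most $4P_j/p_\lambda$ of them. Apply (7) to each, with $\lambda+3\log l+3$ in place of $x$. By (8), the total exceptional probability is at most
$$8e^{-x-3}\sum_{l\ge1}l^{-2}<e^{-x}.$$

Given $I$, choose $j$ with $g_j\le G_I<eg_j$. Then choose the largest $\lambda\le x+\log(1/(g_jv(I)))$. We have $\lambda\le L+1$ and
$$v(I)\le p_\lambda/g_j\le e^{1/l}v(I),$$
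so the pair $(j,\lambda)$ is among those considered. Finally,
$$e^{1/l}(\lambda+3\log l+3)\le L+c\log(L+2),$$
and $\sqrt{2L+c\log(L+2)}\le\sqrt{2L}+c$. Hence (7) implies (2). □

Taking $x=2\log n$ in (3) gives the almost sure rate $O(\sqrt{p_n\log n/(ng_n)})$ on $\{G\ge g_n\}$ whenever $\liminf np_ng_n/\log n>0$. This contains Schäfer's rate for $F_n$.

For the rest of this section, $F$ is continuous and $0<B\le\infty$. For $0<u\le F[0,B]$, let
$$t(u)=\inf\{t\ge0:F(t,B]\le u\},\qquad g(u)=G(t(u)).$$
The function $g$ is nondecreasing and is unchanged by the reduction of Section 2. Put
$$\rho=\max_{k\ge1,\ kp\le F[0,B]}\sqrt{\frac{2p\log k}{n\,g(kp)}},\qquad\sigma=\sqrt{\frac p{nG(B)}},$$
where $k$ is an integer and an empty maximum is 0. The form of $\rho$ is familiar from maxima of independent normal variables with decreasing variances.

**Theorem 3.2.** *For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ with the following property. If $F$ is continuous, $G(B)>0$ and $\rho+\sigma\le p/c_\varepsilon$, then with probability at least $1-\varepsilon$,*
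$$(1-\varepsilon)\rho-c_\varepsilon\sigma\le\omega_n(p,B)\le(1+\varepsilon)\rho+c_\varepsilon\sigma.\tag{9}$$

**Proof.** Let $t_0=B$. For $k\ge1$, put $t_k=t(kp)$ if $kp\le F[0,B]$, and $t_k=0$ otherwise. Write $g_k=G(t_k)$.

Each interval under consideration lies in a window $[t_{k+2},t_k]$ with $0\le k\le F[0,B]/p$. Apply (7) to this window with $g=g_k$, $w=p/g_k$ and
$$x_k=(1+\varepsilon)\log\max(k,1)+x_\varepsilon,$$
where $x_\varepsilon\ge1$ is chosen so that $\sum_ke^{-x_k}\le\varepsilon/2$. With probability at least $1-\varepsilon/2$,
$$\omega_n(p,B)\le\sqrt{1+\varepsilon}\,\rho+c_\varepsilon\sigma+c\rho^2/p+c_\varepsilon\sigma^2/p.$$
This gives the upper bound when $(\rho+\sigma)/p$ is small enough.

For the lower bound, assume $\rho>0$ and let $k$ attain the maximum defining $\rho$. Since $\rho\le\sigma\sqrt{2\log k}$, we may assume that $k$ exceeds any prescribed number depending on $\varepsilon$. Put $h=\lceil k/2\rceil$, $m=ng_k$ and $J_j=(t_{j+1},t_j]$ for $h\le j<k$. Maximality of $k$ gives $g_h\ge g_k\log h/\log k\ge g_k/2$. Therefore, on $[t_k,t_h]$,
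$$g_k/2\le G\le g_k,\qquad S\le2S(t_h).$$
Moreover, $mp=2(p/\rho)^2\log k\ge2\log k$ and $y(t_h)\ge mS(t_h)/2\ge kmp/4$.

Following Schäfer, let $dF_n^*=dN/(nG)$. From $dU=dM/(nG)-U\,du$ we obtain
$$F_n(J_j)-F_n^*(J_j)=D(J_j)-\int_{J_j}(\xi+U/S)\,dF.$$
By (4) with $q=2$, the maximum of $|D(J_j)|$ over $j$ has $L^2$ norm at most $c/m\le c\rho/\log k$ on $\Omega_{t_h}$. By Doob's inequality, the maximum of the absolute values of the integrals has $L^2$ norm at most $4p/\sqrt{y(t_h)}\le c\rho/\sqrt k$. For large $k$ it follows that
$$P\big(\max_j|F_n(J_j)-F_n^*(J_j)|>\varepsilon\rho/2\big)\le\varepsilon/4.\tag{10}$$

Now $nF_n^*(J_j)$ is a sum of i.i.d. variables with values in $[0,2/g_k]$ and mean $p$. As $p\le1/k$, their variance lies between $(1-1/k)p/g_k$ and $2p/g_k$. Apply (C) at the level $n(1-\varepsilon/2)\rho$. In the notation of (C),
$$\tfrac12\sqrt{\log k}\le z\le(1-\varepsilon/2)\sqrt{\frac{2\log k}{1-1/k}},\qquad zb/s\le c\rho/p.$$
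Hence, for $k$ large and $\rho/p$ small,
$$P\big(F_n^*(J_j)-p>(1-\varepsilon/2)\rho\big)\ge k^{-1+\varepsilon/2}.$$
By (D), the probability that none of these events occurs is at most $\exp(-\lfloor k/2\rfloor k^{-1+\varepsilon/2})$, which is at most $\varepsilon/4$ for large $k$. Together with (10), this proves the lower bound. □

**Corollary 3.3.** *Let $F$ be continuous and $G$ arbitrary. Fix $B\le\infty$ with $F[0,B]>0$, and let $\gamma$ be the $F$-essential infimum of $G$ on $[0,B]$. If $p_n\to0$ and $np_n/\log(1/p_n)\to\infty$, then*
$$\frac{\omega_n(p_n,B)}{\sqrt{2p_n\log(1/p_n)/n}}\to\gamma^{-1/2}\quad\text{in probability},$$
*where the limit is $\infty$ if $\gamma=0$.*

**Proof.** In the exponential model, $\gamma=G(B)=g(0+)$. Suppose $\gamma>0$. Taking $k=\lfloor\theta/p_n\rfloor$ with arbitrarily small $\theta$ shows that $\rho^2\sim2p_n\log(1/p_n)/(n\gamma)$. Also $\sigma=o(\rho)$ and $\rho=o(p_n)$, so (9) applies.

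If $\gamma=0$ and $G>0$ on $[0,B)$, apply the first case to $B'<B$ and let $B'\uparrow B$. If $G$ vanishes before $B$, then $\omega_n(p_n,B)\ge p_n$ for large $n$, and the ratio again diverges. □

In particular, the factor $\sqrt2$ in (3) cannot be lowered.

Theorem 3.2 can also identify the rate when $\gamma=0$. Let $G=(1-\log S)^{-a}$ with $a>0$, and let $p_n=n^{-\alpha}$ with $0<\alpha<1$. Choose $B_n$ with $S(B_n)=1/n$. With probability tending to 1, no observation exceeds $B_n$, and then the moduli on $[0,B_n]$ and on the whole line differ by at most $1/n$. On $[0,B_n]$ we have $\sigma=o(\rho)$ and $\rho=o(p_n)$. Evaluating $\rho$ amounts to maximizing $\theta(1-\theta)^a$ over $[0,1]$, and gives
$$\frac{n\,\omega_n(p_n,\infty)^2}{2p_n\log^{1+a}(1/p_n)}\to\frac{a^a}{(1+a)^{1+a}}\quad\text{in probability}.$$

The next result is the exact replacement for the condition $np_n/\log n\to\infty$.

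**Corollary 3.4.** *Let $F$ be continuous, $G$ arbitrary, $B\le\infty$ and $0<p_n\le F[0,B]$. Then $\omega_n(p_n,B)/p_n\to0$ in probability if and only if, for every $\theta\in(0,1)$,*
$$\inf_{\theta p_n\le u\le F[0,B]}\ \frac{np_n\,g(u)}{\log(2+u/p_n)}\to\infty.\tag{11}$$

**Proof.** Assume (11) and put $B'=t(\theta p_n)$. The quantities $\rho$ and $\sigma$ for $[0,B']$ are $o(p_n)$, so (9) gives $\omega_n(p_n,B')=o_P(p_n)$. Also $EF_n(B',B]\le F(B',B]=\theta p_n$, since $EF_n(A)\le F(A)$ for every Borel set $A$ (Mauro (1985)). Use Markov's inequality and let $\theta\to0$.

Conversely, suppose that along a subsequence there are $u=u_n\ge\theta p_n$ with $np_ng(u)\le A\log(2+u/p_n)$, where $A\ge1$ is fixed. Put $\theta'=\min(\theta,1/(2A))$. The interval $(t(u),B]$ contains $k\ge u/(2\theta'p_n)$ disjoint intervals of mass $\theta'p_n$. Each is free of uncensored observations with probability at least
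$$(1-\theta'p_ng(u))^n\ge e^{-2n\theta'p_ng(u)}\ge(2+u/p_n)^{-1}.$$
By (D), the probability that none is free is at most $\exp(-k/(2+u/p_n))\le e^{-1/6}$. Thus $\omega_n(p_n,B)\ge\theta'p_n$ with probability at least $1-e^{-1/6}$. □

For example, if $G=S^a$ with $a>0$, local consistency on the whole line holds exactly when $np_n^{1+a}\to\infty$. No logarithm occurs.

## 4. Convergence results for the variable kernel estimator

Let $F$ have a density $f$, set equal to 0 on the negative axis. Let $K$ be Lipschitz on $\mathbb R$, vanish outside $[-\frac12,\frac12]$ and have integral 1. Put $K_r(u)=K(u/r)/r$. For $0<p\le1$, define
$$R_n(t)=\inf\{r>0:F_n[t-r/2,t+r/2]\ge p\},\qquad f_{n,p}(z)=\int K_{R_n(t)}(z-t)\,dF_n(t).$$
Points with bandwidth 0 or $\infty$ contribute nothing. Let $\bar f_p$ be defined in the same way, with $F$ in place of $F_n$ in both formulas.

**Theorem 4.1.** *Let $f$, $G$ and $n$ be arbitrary, and let $x\ge1$. For $f(z)>0$, put $h=p/f(z)$ and*
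$$\Delta(z,p)=\sqrt{\frac{x+\log n}{np\,G(z+2h)}}+\sup_{|t-z|\le2h}\Big|\frac{f(t)}{f(z)}-1\Big|.$$
*With probability at least $1-e^{-x}$, every pair $(z,p)$ with $\Delta(z,p)\le1/c$ satisfies*
$$|f_{n,p}(z)-f(z)|\le c_K\,f(z)\,\Delta(z,p).$$

**Proof.** Apply (3), with $x+\log(4n^2)$ in place of $x$, to all pairs of powers of 2 in $[1/(2n),1]$. All these bounds hold together with probability at least $1-e^{-x}$.

Suppose $\Delta=\Delta(z,p)\le1$. Then $p$ and $G(z+2h)$ are at least $1/n$, and $F[z-2h,z+2h]\le8p$. Let $\nu$ be the image of $F_n/p$ under $t\mapsto u=(z-t)/h$. Rounding $\min(8p,1)$ up and $G(z+2h)$ down to powers of 2 gives
$$\big|\nu(J)-|J|\big|\le c\Delta\qquad\text{for all intervals }J\subset[-2,2].$$

Put $r(u)=R_n(z-hu)/h$, and suppose $c\Delta\le\frac14$. Then $|r(u)-1|\le c\Delta$ for $|u|\le1$. For $|u|>1$, inclusion of intervals gives $r(u)\le2(|u|-1)+\frac54<2|u|$, so such points contribute nothing. Hence
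$$\frac{f_{n,p}(z)}{f(z)}=\int_{-1}^1K_{r(u)}(u)\,d\nu(u).\tag{12}$$
The integrand is within $c_K\Delta$ of $K(u)$. Integration by parts gives $|\int K\,d\nu-1|\le c_K\Delta$, which finishes the proof. □

Under Schäfer's assumptions, $x=2\log n$ recovers his rate $O(\sqrt{\log n/(np)}+p)$, now uniformly in $p$.

The exact rate is governed by a second kernel,
$$K^*(u)=K(u)+(u+\tfrac12)K(u+\tfrac12)-(u-\tfrac12)K(u-\tfrac12).$$
It is Lipschitz, vanishes outside $[-1,1]$ and has integral 1.

**Theorem 4.2.** *Let $0<a<b<B<\infty$ and $G(B)>0$, and let $f$ be continuous and positive on $[0,B]$. Let $p=p_n\to0$ with $np_n/\log n\to\infty$. Then, almost surely and uniformly in $z\in[a,b]$,*
$$\frac{f_{n,p}(z)-\bar f_p(z)}{f(z)}=\frac1p\int K^*\Big(\frac{S(t)-S(z)}p\Big)\,d(F_n-F)(t)+o\Big(\sqrt{\frac{\log n}{np}}\Big).\tag{13}$$
*Suppose in addition that $G$ is continuous on $[0,B]$, that $p_n$ decreases and $np_n$ increases, and that $p_n=O(n^{-\alpha})$ for some $\alpha>0$. Then*
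$$\lim_{n\to\infty}\sqrt{\frac{np_n}{2\log(1/p_n)}}\ \sup_{a\le z\le b}\sqrt{G(z)}\,\frac{|f_{n,p_n}(z)-\bar f_{p_n}(z)|}{f(z)}=\Big(\int K^{*2}\Big)^{1/2}\quad a.s.\tag{14}$$

**Proof.** Put $\eta_n=\sqrt{\log n/(np_n)}$. By (3) and Borel–Cantelli, almost surely,
$$\limsup_n\frac{\omega_n(\theta p_n,B)}{p_n\eta_n}\le c\sqrt{\theta/G(B)}\qquad\text{for all rational }\theta>0.$$
Fix such an outcome and any sequence $z_n\in[a,b]$. Define $\nu_n$ and $r_n$ at $z_n$ as in the preceding proof, and let $\nu_n^0$ and $r_n^0$ be their analogues for $F$. Formula (12) holds for both measures when $n$ is large.

The functions $A_n(u)=(\nu_n-\nu_n^0)[-2,u]/\eta_n$ are bounded and asymptotically equicontinuous on $[-2,2]$. Passing to a subsequence, we may assume that they converge uniformly to a continuous function $A$. To prove (13), it suffices to show that its left side and its integral term, divided by $\eta_n$, both tend to $-\int A\,dK^*$.

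We use the following fact. If $\chi_n$ tends to the identity in $C^1$ on a compact interval, and $\varphi$ is bounded, measurable and compactly supported, then $\varphi\circ\chi_n\to\varphi$ in $L^1$ on that interval. This follows by approximating $\varphi$ in $L^1$ by continuous functions. Applied to the derivative, it shows that for Lipschitz $\varphi$ the convergence holds in total variation, as well as uniformly.

The density of $\nu_n^0$ is continuous and tends uniformly to 1 on $[-2,2]$. Implicit differentiation therefore gives $r_n^0\to1$ in $C^1[-1,1]$. Put $d(u)=A(u+\frac12)-A(u-\frac12)$. Uniformly for $|u|\le1$ and bounded $\lambda$, the interval centred at $u$ with length $r_n^0(u)+\lambda\eta_n$ has $\nu_n$-mass $1+\eta_n(\lambda+d(u))+o(\eta_n)$. Thus
$$r_n=r_n^0-\eta_nd+o(\eta_n)\qquad\text{uniformly on }[-1,1].$$

By (12), the left side of (13) equals
$$\int_{-1}^1K_{r_n^0(u)}(u)\,d(\nu_n-\nu_n^0)+\int_{-1}^1\big[K_{r_n(u)}(u)-K_{r_n^0(u)}(u)\big]\,d\nu_n.\tag{15}$$
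Divided by $\eta_n$, the first term tends to $-\int A\,dK$, by integration by parts and the fact above.

In the second term, replace $r_n$ by $r_n^0-\eta_n\tilde d$, where $\tilde d$ is a step function within $\theta$ of $d$. Since $K_r(u)$ is Lipschitz in $r$ near 1, the error is $O(\theta\eta_n)+o(\eta_n)$. On a step $J$ where $\tilde d=\lambda$, the new integrand tends to 0 uniformly and in total variation. So $\nu_n$ may be replaced there by $\nu_n^0$, with error $o(\eta_n)$.

Let $\kappa(u)=(uK(u))'$, so that $\partial_rK_r(u)=-r^{-2}\kappa(u/r)$ almost everywhere. With $r_{n,s}=r_n^0-s\lambda\eta_n$, the integral over $J$ divided by $\eta_n$ becomes
$$\lambda\int_0^1\!\int_Jr_{n,s}(u)^{-2}\,\kappa\big(u/r_{n,s}(u)\big)\,d\nu_n^0(u)\,ds\ \longrightarrow\ \lambda\int_J\kappa.$$
Sum over the steps and let $\theta\to0$. The second term of (15), divided by $\eta_n$, tends to
$$\int\kappa(u)\,d(u)\,du=-\int A(u)\big[\kappa(u+\tfrac12)-\kappa(u-\tfrac12)\big]\,du.$$
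The two limits add up to $-\int A\,dK^*$.

The integral term in (13) is $\int_{-2}^2K^*\circ\chi_n\,d(\nu_n-\nu_n^0)$, where $\chi_n(u)=\int_0^ud\nu_n^0$ tends to the identity in $C^1$. Divided by $\eta_n$, it has the same limit. This proves (13).

For (14) we use the law of the logarithm of Deheuvels and Einmahl (2000), in the following form. Suppose that the lifetime density $f$ is continuous and positive, and $G$ is continuous and positive, on a neighbourhood of a compact interval in $(0,\infty)$, with $G(0+)=1$. Let $H$ be a compactly supported kernel of bounded variation with integral 1. Let $h_n\downarrow0$, $nh_n\uparrow$, $nh_n/\log n\to\infty$ and $\log(1/h_n)/\log\log n\to\infty$. Then the supremum over the interval of
$$\sqrt{\frac{nh_nG(z)}{2f(z)\log(1/h_n)}}\ \Big|\int H_{h_n}(z-t)\,d(F_n-F)(t)\Big|$$
tends almost surely to $(\int H^2)^{1/2}$.

The integral term in (13) is such a centred kernel estimator, evaluated at $1-S(z)$. It belongs to the uniform lifetimes $1-S(T_i)$ censored by $1-S(C_i)$, with kernel $K^*$ and bandwidth $p_n$. Since $\log(1/p_n)$ has the order of $\log n$, the remainder in (13) is negligible, and (14) follows. □

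If $K\ge0$, then $K^*\ge K$ on $[-\frac12,\frac12]$, and $K^*$ does not vanish identically outside this interval. Hence $\int K^{*2}>\int K^2$. For the Epanechnikov kernel $K(u)=\frac32(1-4u^2)_+$, the two integrals are $951/560$ and $6/5$. The constant in (14) is then about 19% larger than the constant $(\int K^2)^{1/2}$ associated with deterministic bandwidths.
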